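\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper, top=2cm, left=2.5cm, right=2.5cm, bottom=2.5cm]{geometry}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb{R}}

\title[A short proof for stationary MFGs]{Monotone quadratic Mean Field Games with no-flux boundary: A short proof in the stationary case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{AMS subject classification}
35Q89, 35Q84, 35J20, 35J61, 35P30

\section*{Key words}
Mean field games, best reply strategy, Neumann problem, non-linear eigenvalue problem

\section{Abstract}
\noindent Barker, Degond and Wolfram gave an existence and uniqueness theorem for stationary mean field games (MFGs) with quadratic Hamiltonian and no-flux boundary conditions. Their running cost is continuous, bounded in space and non-decreasing in the density, and satisfies a condition at small and at large densities. We give a short proof based on one minimisation and one elementary comparison lemma. On a bounded connected $C^{2,\alpha}$ domain, and under their assumptions on the cost, it yields a unique strong solution. This solution is classical if the cost is locally H\"older continuous or the dimension is one. Examples show that uniqueness needs connectedness, and that in higher dimensions a merely continuous cost may admit no classical solution. We also include a short proof of their theorem on the best reply strategy (BRS), for non-decreasing costs that are $C^2$ inside the domain and $C^1$ up to its boundary.

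\section{Introduction}

\noindent Mean field games, introduced by Lasry and Lions~\cite{LL06,LL07} and by Huang, Malham\'e and Caines~\cite{HMC}, model equilibria in large populations of optimising agents. Suppose that each agent is subject to noise of size $\sigma > 0$, pays a quadratic cost for its control, and pays a running cost $h(x,m)$ for being at a point $x$ where the population has density $m$. The stationary MFG then couples a Fokker--Planck equation for $m$, with drift $-\nabla u$, to a Hamilton--Jacobi equation for the value function $u$ and an ergodic constant $\lambda$. In the best reply strategy (see~\cite{DHL}) the agents are myopic and the drift is $-\nabla [h(x,m)]$.

Barker, Degond and Wolfram~\cite{BDW} studied both models on a bounded domain with no-flux boundary conditions. Their main result~\cite[Theorem~3.10]{BDW} is existence and uniqueness for the MFG when $h$ is non-decreasing in $m$. The cost may grow arbitrarily fast as $m \to \infty$ and may be arbitrarily singular as $m \to 0$. Their proof inserts $m = Z^{-1}e^{-2u/\sigma^2}$ into the equation for $u$ and solves the resulting quasilinear problem for fixed $(\lambda,Z)$ by a theorem of Schmitt~\cite{Schmitt}. The solution is shown to be monotone and continuous in both parameters, using the strong maximum principle, Hopf's lemma and a compactness argument. Two nested applications of the intermediate value theorem then determine $\lambda$ and $Z$. This is done for strictly increasing $h$, so a further approximation and a second uniqueness argument are needed in general.

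Other approaches to the Neumann problem include that of Cirant~\cite{Cirant}, by Schauder's fixed point theorem and approximation with non-local costs, and that of M\'esz\'aros and Silva~\cite{MS}, by convex analysis and Harnack's inequality for a class of subquadratic Hamiltonians. In the periodic case with quadratic Hamiltonian, power costs of any order can be handled by the Hopf--Cole transformation and De Giorgi--Nash--Moser theory, see~\cite{CLLP} and the survey in~\cite{Goffi}.

We also start from the Hopf--Cole transformation, which, as Lasry and Lions observed~\cite{LL06,LL07}, turns the MFG into an eigenvalue problem for $\phi = \sqrt{m}$:
\[ -\frac{\sigma^4}{2} \Delta \phi + h(x,\phi^2)\phi = \lambda \phi \, , \qquad \int_\Omega \phi^2~dx = 1 \, . \]
It is classical to solve such problems by minimising an energy on the unit sphere of $L^2$. See~\cite{CCM} for Dirichlet and periodic conditions in dimension at most three, under a growth restriction on the non-linearity. The closest work to ours in method is that of Cirant and Verzini~\cite{CV} on two-population games with Neumann conditions. They use the same transformation, minimise the energy for linear costs in dimension at most three, and obtain positivity from the maximum principle and Hopf's lemma.

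For the costs of~\cite{BDW} the energy need not be finite or differentiable on $H^1$. We therefore freeze $h$ outside one fixed interval of densities, which can be read off from the assumptions. The point of this paper is that the frozen values are never used by the minimiser. Indeed, unless it is constant, the minimiser must cross the uniform density. This bounds $\lambda$, and the bounds on $\lambda$ confine the density to the chosen interval. Both steps follow from a single lemma, proved by testing with $(w-s)_+$ as in Stampacchia's weak maximum principle~\cite{Stampacchia}. The same lemma, applied to the quotient of two solutions in the spirit of Brezis and Oswald~\cite{BO}, gives uniqueness. No fixed point theorem, quasilinear theory, strong maximum principle, Harnack inequality, bootstrap or approximating family of problems is needed, and strict monotonicity plays no role. Beyond basic facts on Sobolev spaces we quote only the regularity theory of Poisson's equation.

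The statement in~\cite{BDW} needs two corrections, whatever proof is used. First, the domain must be connected, which is implicit there. Second, it asserts that $m,u \in C^2$ when $h$ is only continuous, and this is false in every dimension $d \geq 2$. Under the original assumptions on $h$ we prove that there is exactly one solution in a larger class containing all classical solutions. Hence we obtain the classical solution whenever there is one. We also prove that there is one if $h$ is locally H\"older continuous or $d = 1$.

Section~\ref{sec:main} contains the assumptions and the proofs, first for the BRS and then for the MFG. The two proofs are independent, and the first is a condensed form of the one in~\cite{BDW}. Section~\ref{sec:examples} gives the counterexamples behind the two corrections, and Section~\ref{sec:conclusion} collects some final remarks.

\section{Existence and Uniqueness of Stationary Solutions} \label{sec:main}

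Fix $\sigma > 0$. For both models the domain $\Omega$ and the cost $h : \Omega \times (0,\infty) \to \R$ satisfy:
\begin{enumerate}[label=(A$_\arabic*$)]
    \item \label{a:omega} $\Omega \subset \R^d$, $d \geq 1$, is bounded, open and connected, and $\partial\Omega$ is of class $C^{2,\alpha}$ with $0 < \alpha < 1$.
    \item \label{a:mono} For each $x \in \Omega$ the map $m \mapsto h(x,m)$ is non-decreasing.
    \item \label{a:bound} $\sup_{x \in \Omega} |h(x,m)| < \infty$ for each $m > 0$.
\end{enumerate}
The BRS requires in addition:
\begin{enumerate}[label=(BRS$_\arabic*$)]
    \item \label{a:brs} $h \in C^2(\Omega \times (0,\infty)) \cap C^1(\bar\Omega \times (0,\infty))$.
\end{enumerate}
For the MFG we set
\[ c = |\Omega|^{-1/2} \, , \qquad h_- = \inf_{x \in \Omega} h(x,c^2) \, , \qquad h_+ = \sup_{x \in \Omega} h(x,c^2) \, , \]
so that $c^2$ is the uniform density, and we require:
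\begin{enumerate}[label=(MFG$_\arabic*$)]
    \item \label{a:cont} $h \in C(\Omega \times (0,\infty))$.
    \item \label{a:zero} $\lim_{m \to 0} \sup_{x \in \Omega} h(x,m) < h_-$.
    \item \label{a:inf} $\lim_{m \to \infty} \inf_{x \in \Omega} h(x,m) > h_+$.
\end{enumerate}

\subsection*{Discussion of assumptions:}
Apart from connectedness, all of these are among the assumptions listed in~\cite{BDW} or follow at once from them. We use~\ref{a:zero} and~\ref{a:inf} only to fix constants $0 < a < c < b$ such that
\begin{equation} \label{eq:ab}
    h(x,a^2) \leq h_- \quad \text{and} \quad h(x,b^2) \geq h_+ \qquad \text{for every } x \in \Omega \, .
\end{equation}

\subsection*{Standard tools:}
Let $\nu$ be the outer unit normal. We use Green's formula in the form
\begin{equation} \label{eq:green}
    \int_\Omega J \cdot \nabla \eta~dx = - \int_\Omega \eta \, \nabla \cdot J~dx \qquad \text{for every } \eta \in H^1(\Omega) \, ,
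\end{equation}
where $J$ has components in $C(\bar\Omega) \cap H^1_{\mathrm{loc}}(\Omega)$, $\nabla \cdot J \in L^2(\Omega)$ and $J \cdot \nu = 0$ on $\partial\Omega$. (For $\eta \in C^1(\bar\Omega)$ apply the divergence theorem on $\{x \in \Omega : \operatorname{dist}(x,\partial\Omega) > \epsilon\}$ and let $\epsilon \to 0$; then use density.)

We also use two facts about Poisson's equation. Suppose that $\phi \in H^1(\Omega)$, that $\phi, f \in L^\infty(\Omega)$, and that $\int_\Omega \nabla\phi \cdot \nabla\eta~dx = \int_\Omega f\eta~dx$ for every $\eta \in H^1(\Omega)$.
\begin{enumerate}[label=(R$_\arabic*$)]
    \item \label{r:global} Then $\phi \in W^{2,p}(\Omega)$ for every $p < \infty$, hence $\phi \in C^1(\bar\Omega)$. Moreover $-\Delta\phi = f$ almost everywhere and $\nabla\phi \cdot \nu = 0$ on $\partial\Omega$. This is~\cite[Theorem~2.4.2.7]{Grisvard} for the Neumann problem $-\Delta v + v = f + \phi$, whose only weak solution is $\phi$.
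    \item \label{r:local} If $f$ is also locally H\"older continuous, then $\phi \in C^2(\Omega)$, by~\cite[Lemma~4.2]{GT} and Weyl's lemma. For $d = 1$ continuity of $f$ is clearly enough.
\end{enumerate}

\subsection{Best Reply Strategy}

\begin{definition}
    A solution of the stationary BRS is a function $m \in C^2(\Omega) \cap C^1(\bar\Omega)$, positive in $\Omega$, whose flux $J = \frac{\sigma^2}{2} \nabla m + m \nabla[h(x,m)]$ extends continuously to $\bar\Omega$, and for which
    \[ \nabla \cdot J = 0 \ \text{ in } \Omega \, , \qquad J \cdot \nu = 0 \ \text{ on } \partial\Omega \, , \qquad \int_\Omega m~dx = 1 \, . \]
\end{definition}

\begin{theorem}[{\cite[Theorem~3.6]{BDW}}] \label{thm:brs}
    Under~\ref{a:omega}--\ref{a:bound} and~\ref{a:brs} the stationary BRS has exactly one solution.
\end{theorem}

\begin{proof}
    Let $P(x,m) = \frac{\sigma^2}{2} \log m + h(x,m)$, so that $J = m \nabla[P(x,m)]$. Since $\partial_m P \geq \sigma^2/(2m)$, the map $P(x,\cdot)$ is an increasing bijection from $(0,\infty)$ to $\R$ for each $x \in \bar\Omega$. Define $m_\mu(x)$ by $P(x,m_\mu(x)) = \mu$. It is continuous in $(x,\mu) \in \bar\Omega \times \R$, because $m_\mu(x) < t$ and $m_\mu(x) > t$ are equivalent to the open conditions $\mu < P(x,t)$ and $\mu > P(x,t)$. The implicit function theorem gives $m_\mu \in C^2(\Omega)$, and $\nabla m_\mu = -\nabla_x P / \partial_m P$ extends continuously to $\bar\Omega$.

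    The mass $\int_\Omega m_\mu~dx$ is continuous and strictly increasing in $\mu$. It is at most $1$ for $\mu = \min_{\bar\Omega} P(\cdot,c^2)$ and at least $1$ for $\mu = \max_{\bar\Omega} P(\cdot,c^2)$. So exactly one $m_\mu$ has mass $1$, and it is a solution since its flux vanishes.

    Conversely, let $m$ be a solution. The function $w = P(x,m)$ is bounded above. For $s \in \R$ we have $m > \min_{\bar\Omega} m_s > 0$ on $\{w > s\}$, so $\nabla w = J/m$ is bounded there. Thus $(w-s)_+ \in H^1(\Omega)$, and~\eqref{eq:green} gives $\int_{\{w > s\}} m |\nabla w|^2~dx = 0$. As $s$ is arbitrary, $w$ is a constant $\mu$, and $m = m_\mu$.
\end{proof}

\subsection{Mean Field Games}

Let $X = C^1(\bar\Omega) \cap H^2_{\mathrm{loc}}(\Omega)$. This space contains $C^2(\Omega) \cap C^1(\bar\Omega)$ and is closed under products. Also $\Psi(v) \in X$ whenever $v \in X$ and $\Psi$ is smooth near $v(\bar\Omega)$.

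\begin{definition}
    A \emph{strong solution} of the stationary MFG is a triple $(m,u,\lambda) \in X \times X \times \R$, with $m > 0$ in $\Omega$, such that
    \begin{subequations} \label{eq:mfg}
    \begin{align}
        -\frac{\sigma^2}{2} \Delta m - \nabla \cdot (m \nabla u) &= 0 \quad \text{a.e. in } \Omega \, , \label{eq:fp} \\
        -\frac{\sigma^2}{2} \Delta u + \frac{|\nabla u|^2}{2} - h(x,m) + \lambda &= 0 \quad \text{a.e. in } \Omega \, , \label{eq:hj} \\
        \nabla m \cdot \nu = \nabla u \cdot \nu &= 0 \quad \text{on } \partial\Omega \, , \label{eq:bc} \\
        \int_\Omega m~dx = 1 \, , \qquad \int_\Omega u~dx &= 0 \, . \label{eq:int}
    \end{align}
    \end{subequations}
    It is \emph{classical} if $m,u \in C^2(\Omega)$. The classical solutions are exactly those of~\cite[Definition~3.7]{BDW}.
\end{definition}

Assumptions~\ref{a:omega}--\ref{a:bound} and~\ref{a:cont}--\ref{a:inf} are in force for the rest of this section, and we write $\kappa = \sigma^4/2$. We first record the Hopf--Cole transformation.

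\begin{proposition} \label{prop:hc}
    The formulae
    \begin{equation} \label{eq:hc}
        m = \phi^2 \, , \qquad u = -\sigma^2 \left( \log\phi - \frac{1}{|\Omega|} \int_\Omega \log\phi~dx \right)
    \end{equation}
    give a bijection between strong solutions $(m,u,\lambda)$ of~\eqref{eq:mfg} and pairs $(\phi,\lambda) \in X \times \R$ satisfying
    \begin{equation} \label{eq:ev}
        \begin{gathered}
        -\kappa \Delta\phi = \left( \lambda - h(x,\phi^2) \right) \phi \ \text{ a.e. in } \Omega \, , \qquad \nabla\phi \cdot \nu = 0 \ \text{ on } \partial\Omega \, , \\
        \phi > 0 \ \text{ on } \bar\Omega \, , \qquad \int_\Omega \phi^2~dx = 1 \, .
        \end{gathered}
    \end{equation}
\end{proposition}

\begin{proof}
    Given a strong solution, put $w = m e^{2u/\sigma^2}$. The flux
    \[ J = \frac{\sigma^2}{2} \nabla m + m \nabla u = \frac{\sigma^2}{2} e^{-2u/\sigma^2} \nabla w \]
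    has zero divergence and zero normal component. So~\eqref{eq:green} with $\eta = w$ shows that $w$ is a constant, which is positive. Hence $\phi = \sqrt{m}$ is positive on $\bar\Omega$, belongs to $X$ and satisfies~\eqref{eq:hc}.

    On the other hand, for any $\phi \in X$ that is positive on $\bar\Omega$, the functions~\eqref{eq:hc} belong to $X$ and satisfy
    \[ \frac{\sigma^2}{2} \nabla m + m \nabla u = 0 \, , \qquad -\frac{\sigma^2}{2} \Delta u + \frac{|\nabla u|^2}{2} = \kappa \frac{\Delta\phi}{\phi} \, , \qquad \int_\Omega u~dx = 0 \, . \]
    For these functions~\eqref{eq:mfg} is therefore equivalent to~\eqref{eq:ev}.
\end{proof}

\begin{theorem} \label{thm:mfg}
    Under~\ref{a:omega}--\ref{a:bound} and~\ref{a:cont}--\ref{a:inf} the MFG system~\eqref{eq:mfg} has exactly one strong solution $(m,u,\lambda)$. It satisfies $a^2 \leq m \leq b^2$ and $m,u \in W^{2,p}(\Omega)$ for every $p < \infty$. If $h$ is locally H\"older continuous on $\Omega \times (0,\infty)$, or if $d = 1$, then it is classical, and so it is the unique classical solution.
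\end{theorem}

The proof rests on the following form of the weak maximum principle. Inequalities between Sobolev functions are meant almost everywhere.

\begin{lemma} \label{lm:level}
    Let $\rho \in C(\bar\Omega)$ be positive, let $f \in L^2(\Omega)$ and $s \in \R$, and let $w \in H^1(\Omega)$ be a non-constant function with
    \[ \int_\Omega \rho \nabla w \cdot \nabla\eta~dx = \int_\Omega f \eta~dx \qquad \text{for every } \eta \in H^1(\Omega) \, . \]
    If $f \leq 0$ on $\{w > s\}$, then $w \leq s$ in $\Omega$. If $f \geq 0$ on $\{w < s\}$, then $w \geq s$ in $\Omega$.
\end{lemma}

\begin{proof}
    In the first case $\eta = (w-s)_+$ satisfies $\int_\Omega \rho |\nabla\eta|^2~dx = \int_\Omega f\eta~dx \leq 0$. As $\Omega$ is connected, $\eta$ is constant. This constant is zero, since otherwise $w = s + \eta$ would be constant. For the second case replace $(w,f,s)$ by $(-w,-f,-s)$.
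\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mfg}]
    By Proposition~\ref{prop:hc} we may work with~\eqref{eq:ev}.

    \emph{Step (1): Minimisation with a frozen cost.} For $x \in \Omega$ and $t \in \R$ let
    \[ \tilde h(x,t) = h\left( x, \min\{ \max\{t^2,a^2\}, b^2 \} \right) \, , \qquad F(x,t) = \int_0^t 2s \, \tilde h(x,s)~ds \, . \]
    The function $\tilde h$ is continuous, and $|\tilde h| \leq M$ for some constant $M$ by~\ref{a:mono} and~\ref{a:bound}. So $F$ is even and $C^1$ in $t$, and $|F(x,t) - F(x,s)| \leq M |t^2 - s^2|$. Consider
    \[ E(\phi) = \kappa \int_\Omega |\nabla\phi|^2~dx + \int_\Omega F(x,\phi)~dx \qquad \text{on} \quad S = \left\{ \phi \in H^1(\Omega) : \|\phi\|_{L^2} = 1 \right\} . \]
    The second integral is continuous on $L^2(\Omega)$ and is at least $-M$ on $S$. A minimising sequence is therefore bounded in $H^1$. By Rellich's theorem a subsequence converges weakly in $H^1$ and strongly in $L^2$, and by lower semicontinuity its limit $\phi \in S$ is a minimiser. Since $E(|\phi|) = E(\phi)$ we may take $\phi \geq 0$.

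    For $\eta \in H^1(\Omega)$ we differentiate $E\left( (\phi + \epsilon\eta)/\|\phi + \epsilon\eta\|_{L^2} \right)$ at $\epsilon = 0$. Dominated convergence applies because $|\partial_t F| \leq 2M|t|$, and we obtain
    \begin{equation} \label{eq:el}
        \kappa \int_\Omega \nabla\phi \cdot \nabla\eta~dx = \int_\Omega f\eta~dx \, , \qquad f = \left( \lambda - \tilde h(x,\phi) \right) \phi \in L^2(\Omega) \, ,
    \end{equation}
    where $\lambda = \int_\Omega \big( \kappa |\nabla\phi|^2 + \tilde h(x,\phi)\phi^2 \big)~dx$.

    \emph{Step (2): The minimiser satisfies $a \leq \phi \leq b$.} If $\phi$ is constant then $\phi = c$ and the claim holds. Otherwise Lemma~\ref{lm:level} applies to~\eqref{eq:el}. Moreover neither $\phi \leq c$ nor $\phi \geq c$ can hold throughout $\Omega$, because $\phi \geq 0$ and $\int_\Omega \phi^2~dx = \int_\Omega c^2~dx$.

    On $\{\phi > c\}$ we have $\tilde h(x,\phi) \geq h_-$, so $\lambda \leq h_-$ would give $f \leq 0$ there and hence $\phi \leq c$. On $\{\phi < c\}$ we have $\tilde h(x,\phi) \leq h_+$, so $\lambda \geq h_+$ would give $f \geq 0$ there and hence $\phi \geq c$. Therefore $h_- < \lambda < h_+$. Now~\eqref{eq:ab} shows that
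    \[ f = \left( \lambda - h(x,b^2) \right)\phi \leq 0 \ \text{ on } \{\phi > b\} \, , \qquad f = \left( \lambda - h(x,a^2) \right)\phi \geq 0 \ \text{ on } \{\phi < a\} \, , \]
    and the lemma gives $a \leq \phi \leq b$.

    \emph{Step (3): Regularity.} By Step (2), $\phi$ is bounded above and away from zero, $\tilde h(x,\phi) = h(x,\phi^2)$, and $f$ is bounded. By~\ref{r:global}, $\phi$ lies in $W^{2,p}(\Omega) \cap C^1(\bar\Omega)$ for every $p < \infty$, and $(\phi,\lambda)$ solves~\eqref{eq:ev}. It follows that $f = (\lambda - h(x,\phi^2))\phi$ is continuous in $\Omega$, and locally H\"older continuous if $h$ is. In the latter case, or if $d = 1$, we get $\phi \in C^2(\Omega)$ from~\ref{r:local}. Through~\eqref{eq:hc}, $m$ and $u$ have the same regularity as $\phi$.

    \emph{Step (4): Uniqueness.} Let $(\phi_1,\lambda_1)$ and $(\phi_2,\lambda_2)$ solve~\eqref{eq:ev}, labelled so that $\lambda_1 \leq \lambda_2$, and put $w = \phi_1/\phi_2 \in X$. The field $\phi_2^2 \nabla w = \phi_2 \nabla\phi_1 - \phi_1 \nabla\phi_2$ has zero normal component, and
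    \begin{equation} \label{eq:quotient}
        -\nabla \cdot \left( \kappa \phi_2^2 \nabla w \right) = \left( \lambda_1 - \lambda_2 + h(x,\phi_2^2) - h(x,\phi_1^2) \right) \phi_1 \phi_2 \, .
    \end{equation}
    The right hand side is bounded by~\ref{a:mono} and~\ref{a:bound}, and it is non-positive on $\{w > 1\}$ by~\ref{a:mono}. By~\eqref{eq:green} and Lemma~\ref{lm:level} with $\rho = \kappa\phi_2^2$, either $w$ is constant or $w \leq 1$. In both cases $\int_\Omega \phi_1^2~dx = \int_\Omega \phi_2^2~dx$ forces $w = 1$. Then~\eqref{eq:quotient} gives $\lambda_1 = \lambda_2$.
\end{proof}

\section{Two Counterexamples} \label{sec:examples}

\noindent The following examples are not needed for the proofs. They explain the two differences between Theorem~\ref{thm:mfg} and the wording of~\cite[Theorem~3.10]{BDW}. Both satisfy all the assumptions listed in~\cite{BDW} for the MFG.

\subsection{A disconnected set}

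Let $\Omega$ be the union of two balls with disjoint closures, and let $h = \log m$. Then $m = 1/|\Omega|$ and $\lambda = -\log|\Omega|$, together with any locally constant $u$ of mean zero, solve~\eqref{eq:mfg}. Similarly every positive, locally constant $m$ of mass $1$ solves the BRS. So uniqueness fails for both models.

\subsection{A continuous cost with no classical solution}

We adapt a standard counterexample for Poisson's equation. Let $\Omega$ be the unit ball in $\R^d$, $d \geq 2$, and write $r = |x|$. Take a smooth radial function $\chi$, supported in $\{r < 1/2\}$ and equal to $1$ near the origin, and set
\[ u(x) = \chi(x) \, x_1 x_2 \, \ell(r) \, , \qquad \ell(r) = \log\log(1/r) \, , \qquad u(0) = 0 \, . \]
As $r \to 0$ we have $r|\ell'| + r^2|\ell''| = O(1/|\log r|)$. Hence $\nabla u \to 0$ and
\[ \partial_i \partial_j u = \ell(r) \, \partial_i \partial_j (x_1 x_2) + o(1) \, . \]
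It follows that $u \in X$ and that $\Delta u$ extends continuously to the origin. However $\partial_1 \partial_2 u \to \infty$ there, so $u \notin C^2(\Omega)$. Also $u$ vanishes near $\partial\Omega$, and it has mean zero because it is odd in $x_1$. Let $m_* = Z^{-1} e^{-2u/\sigma^2}$, with $Z$ chosen to give mass $1$, and define
\[ h(x,m) = \log m - \log m_*(x) - \frac{\sigma^2}{2} \Delta u(x) + \frac{|\nabla u(x)|^2}{2} \, . \]
This cost is the sum of $\log m$ and a function in $C(\bar\Omega)$, so it satisfies~\ref{a:mono}, \ref{a:bound} and~\ref{a:cont}--\ref{a:inf}. By construction $(m_*,u,0)$ is a strong solution of~\eqref{eq:mfg}. By Theorem~\ref{thm:mfg} there is no other, so there is no classical solution.

\section{Conclusion and outlook} \label{sec:conclusion}

\noindent Under the assumptions of Theorems~\ref{thm:brs} and~\ref{thm:mfg} respectively, the BRS and the MFG reduce to
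\[ h(x,m) + \frac{\sigma^2}{2} \log m = \mu \qquad \text{and} \qquad h(x,m) - \frac{\sigma^4}{2} \frac{\Delta\sqrt{m}}{\sqrt{m}} = \lambda \, , \]
with the constant determined by the total mass. For the MFG, treating $\lambda$ as a Lagrange multiplier removes the need to search over parameters, and one comparison lemma supplies boundedness, positivity and uniqueness. The proof also gives the bounds $a^2 \leq m \leq b^2$, where $a$ and $b$ come from~\eqref{eq:ab} and do not depend on $\sigma$. These may be useful in comparing the two models for small noise. As in~\cite{BDW}, the quadratic cost on the control is essential to the argument, and we make no claim for other Hamiltonians.

\end{document}
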